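# On the Number of Feedback Rounds for the Unsourced Random Access Channel at High Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grant-based scheme of Romanov and Ordentlich for the Gaussian unsourced random access channel contains one broadcast from the basestation, which is used for scheduling. We ask how much energy any scheme can save with $r$ noiseless broadcasts of unlimited length, made at predetermined times. Let $R$ be the total load in nats per channel use, and let $\phi$ solve $\phi=b^{b^{\cdots^{b}}}$, where the tower has height $r$ and $b=\exp(2R/(e\phi))$. We prove that as $R\to\infty$, feedback lowers the minimal energy-per-bit by a factor of at most $(1+o(1))\phi$, uniformly in $r$ and in the number of users. For long payloads, and a number of users between $R^2$ and any fixed power of $R$, we construct schemes that attain this factor for every $r\ge2$, and attain it up to a constant for $r=1$. For fixed $r$ the factor is asymptotic to $2R/(e\ln_rR)$, where $\ln_r$ is the $r$-fold logarithm. In the same regime, coming within a fixed factor $e^\lambda\le e$ of unlimited feedback takes $\ln^*R+\pi\sqrt{2/\lambda}+O(1)$ rounds, whereas linear feedback schemes need $\Omega(R)$ rounds.

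## 1 Introduction

In unsourced random access [2], $k$ active users share one encoder and one Gaussian multiple access channel, and the basestation must list their messages. Most work on this model allows no feedback. Romanov and Ordentlich [1, Section 3.2], building on [3, 4], allow a single broadcast. Their users announce short prefixes by compressed sensing, the basestation replies with a schedule, and each user finishes its transmission in a slot of its own.

The users in this scheme never transmit coherently. Carrying $R$ nats per channel use therefore takes a total power of at least $e^{2R}-1$, just as without feedback. A broadcast can do more than schedule, however, since it can also correlate the users' signals [5, 6]. This paper asks how far the scheme of [1] can be improved if its one broadcast is used in the best possible way, and what further broadcasts would add. We call the factor by which the power drops below $e^{2R}-1$ the *gain*.

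The answer is known when every output symbol is fed back at once. Sula, Gastpar and Kramer [8] proved that Kramer's linear scheme [7] attains the symmetric sum capacity. For many users the gain is then $2R/(1-e^{-2R})$; see also [9]. Feedback of limited rate has been studied as well [10]. We are not aware of an earlier converse for this channel that depends on the number of feedback *rounds*.

We determine this dependence at high load. The lower bound on the energy holds for every payload and every number of users. The constructions assume long payloads and $k\ge R^2$. For $k$ at most polynomial in $R$, the results are as follows.

- **One round.** The best gain with a single broadcast is $\Theta(R/\ln R)$.
- **A fixed number of rounds.** For $r\ge2$ the best gain is $(1+o(1))\,2R/(e\ln_rR)$. If the users are told apart in advance, this also holds for $r=1$. No fixed number of rounds comes within a bounded number of decibels of unlimited feedback.
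- **A growing number of rounds.** The gain is described, uniformly in $r$, by a power tower. Euler's threshold $e^{1/e}$ for the convergence of infinite towers corresponds to the gain $2R$ of unlimited feedback.
- **Linear schemes.** These are optimal with unlimited feedback, but with $r$ rounds their gain at high load is $O(r)$.

The converse refines the dependence balance argument of Hekstra and Willems [11], using an auxiliary receiver (see also [12]) and a transport inequality. The constructions use backward decoding [13], a greedy source code like the sparse regression codes of [14], and computation over the channel with linear codes [15]. A way of sharing symbols among anonymous users is modelled on key predistribution [16].

Section 2 states the results and proves the lower bound. Section 3 gives the two constructions, and Section 4 discusses what remains open. Some proofs are deferred to the appendix.

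## 2 Random Access with Few Rounds of Feedback

The channel is
$$Y_t=\sum_{i=1}^kX_{i,t}+Z_t,\qquad t=1,\dots,n,$$
with i.i.d. $\mathcal N(0,1)$ noise. As in [1, 2], the number $k$ is known. User $i$ holds $W_i$, which consists of a uniform message in $[M]$, $M=2^B$, and of private randomness. The $W_i$ are i.i.d. All parties may also share randomness independent of $W=(W_1,\dots,W_k)$, such as random codebooks.

An *$r$-round scheme* splits the frame into phases $0,\dots,r$ of predetermined lengths $n_0,\dots,n_r$. Let $H_j$ consist of the shared randomness and all outputs that precede phase $j$. The input of user $i$ in phase $j$ is a function of $(W_i,H_j)$. This covers any message that the basestation could broadcast between phases. The scheme is *unsourced* if the function is the same for all users, and *labelled* if it may depend on $i$.

The basestation outputs a list of at most $k$ messages. The per-user probability of error (PUPE) is the probability, averaged over the users, that a user's message is missing from the list. The power is $P=\frac1n\sum_{i,t}\mathbb EX_{i,t}^2$ and the load is $R=kB\ln2/n$, so that $E_b/N_0=P\ln2/(2R)$.

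Fix $R$, $k$ and $r\geq1$. Let $P^*$ be the infimum of the powers of unsourced $r$-round schemes with $B\to\infty$, load tending to $R$, and vanishing PUPE. The optimal gain is
$$g_r(R,k)=(e^{2R}-1)/P^*.$$
Define $g^{\rm lab}_r(R,k)\ge g_r(R,k)$ in the same way for labelled schemes.

Write $b\uparrow\uparrow0=1$ and $b\uparrow\uparrow(j+1)=b^{\,b\uparrow\uparrow j}$. Let $\phi_r(R)$ be the solution $\phi\ge1$ of
$$\phi=e^{2R/(e\phi)}\uparrow\uparrow r.\tag{1}$$
The right-hand side is continuous and decreasing in $\phi$, so the solution is unique and continuous in $R$. Below, $R_0$ is a large absolute constant. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. In particular, they do not depend on $r$.

**Theorem 1 (Lower bound).** *Consider any labelled or unsourced $r$-round scheme with power $P$ and PUPE $\varepsilon$. If*
$$R_0\le R\le\frac kn\Big((1-\varepsilon)\ln\frac Mk-\ln2\Big),\tag{2}$$
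*then*
$$P\ge\Big(1-O\Big(\frac{\ln^2R}R\Big)\Big)\frac{e^{2R}}{\phi_r(R)}.$$
*Consequently $g_r^{\rm lab}(R,k)\le(1+O(\ln^2R/R))\,\phi_r(R)$ for all $k$ and all $R>R_0$.*

**Theorem 2 (Labelled users).** *For $R\ge R_0$, $k\ge R^2$ and $r\ge1$,*
$$g_r^{\rm lab}(R,k)\ge(1-O(R^{-1/4}))\,\phi_r(R).$$

**Theorem 3 (Unsourced users).** *Fix $c>2$. Let $R$ be large enough in terms of $c$, and let $R^2\le k\le R^c$. Then $g_1(R,k)=\Omega_c(\phi_1(R))$, and for every $r\ge2$,*
$$g_r(R,k)\ge\big(1-O_c(1/\ln\ln R)\big)\,\phi_r(R).$$
*Moreover, $g_{r+1}(R,k)\ge g_r^{\rm lab}(R,k)$ for all $R,k,r$.*

Let $\ln^*R$ be the number of logarithms needed to bring $R$ down to at most $1$.

**Corollary 1.**

*(i) For fixed $r\ge1$ and $R\to\infty$, we have $\phi_r(R)\sim2R/(e\ln_rR)$.*

*(ii) Let $0<\lambda\le1$, let $R$ be large enough in terms of $\lambda$, and let $k\ge R^2$. In both models, the least number of rounds giving a gain of at least $2Re^{-\lambda}$ is*
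$$\ln^*R+\pi\sqrt{2/\lambda}+O(1).$$

Call a scheme *linear* if the input of user $i$ in each phase is an arbitrary function of $W_i$ plus a fixed linear function of the outputs of earlier phases. With one channel use per phase, this class contains the schemes of [6, 7].

**Proposition 1.** *A linear $r$-round scheme for which (2) holds satisfies $1+P\ge e^{2R}/(2r+3)$.*

The corollary and the proposition are proved in Sections A.4 and A.5.

### 2.1 The tower

Throughout, put $\phi=\phi_r(R)$ and $\bar P=e^{2R}/\phi$, and define
$$x_{r+1}=0,\qquad x_j=\frac{2R}{e\phi}\,e^{x_{j+1}}\quad(1\le j\le r).\tag{3}$$
Equation (1) says that $x_1=\ln\phi$.

We have $\phi\le2R$ whenever $2R\geq e$. Otherwise the base in (1) would be below $e^{1/e}$, and by induction the tower would be below $e$. Since the map in (3) is increasing,
$$1/e\le x_r\le\dots\le x_1=\ln\phi\le\ln(2R),\qquad \phi=\frac{2R}{ex_r}\ge\frac{2R}{e\ln(2R)}.\tag{4}$$
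The $x_j$ will serve as Lagrange multipliers in the converse, and as ratios of consecutive phase lengths in the constructions.

### 2.2 A lower bound on the energy

The first lemma says that a strong coherent signal reveals much about the individual inputs.

**Lemma 1.** *Let $X_1,\dots,X_k$ be square-integrable real random variables with an arbitrary joint law. Let $X=\sum_iX_i$ and $Y=X+Z$, where $Z\sim\mathcal N(0,1)$ is independent of them. Then*
$$2\sinh I(X;Y)\le\sum_{i=1}^k\sqrt{2\,\mathbb E[X_i^2]\,I(X_i;Y)}.$$

For an observation $U$, define the *dependence*
$$D(U)=I(W;U)-\sum_iI(W_i;U).$$
It is nonnegative because the $W_i$ are independent. Put $D_j=D(H_j)$, so that $D_0=0$. Let $P_j$ be the power in phase $j$, and let
$$R_j=\frac1{n_j}I(W;H_{j+1}\mid H_j),\qquad\kappa_j=\frac{e^{2R_j}-1}{P_j}$$
be the rate and the gain of that phase. If $P_j=0$, set $\kappa_j=0$.

**Lemma 2.** *For every phase $j$ and every $0<\tau\le R_j$,*
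$$D_{j+1}\le D_j+n_j\Big[R_j-\frac{\kappa_j}2(1-e^{-2R_j})\Big],\tag{5}$$
$$n_j\Big[\frac{\kappa_j}2(1-e^{-2\tau})-\tau\Big]\le D_j.\tag{6}$$

The lemmas are proved in Sections A.1 and A.2. Roughly, (5) says that a channel use produces at most $R_j$ nats of dependence and consumes $\kappa_j/2$. Inequality (6) is where the rounds matter: nearly all that a phase consumes must be present *before the phase begins*.

**Proof of Theorem 1.** Independence of the messages, Fano's inequality for lists and (2) give $\sum_jn_jR_j\ge nR$. Also $\kappa_0\le1$, since the inputs in phase $0$ are independent given $H_0$.

Call phase $j$ *heavy* if $R_j\ge\ln R$. For heavy $j\ge1$ put
$$q_j=\frac{\kappa_j}2(1-R^{-2})-\ln R,$$
and put $q_j=0$ for all other $j$. Lemma 2 with $\tau=\ln R$ gives $n_jq_j\le D_j$ and $D_{j+1}\le D_j+n_j(R_j-q_j)$. Hence
$$\sum_{i\le j}n_iq_i\le\sum_{i<j}n_iR_i\qquad(1\le j\le r).$$
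Let $\mu_j=x_j/R$ for $j\geq1$, and let $\mu_0=0$. Multiplying the last display by $\mu_j-\mu_{j+1}\ge0$ and summing gives $\sum_j\mu_jn_jq_j\le\sum_j\mu_{j+1}n_jR_j$. Therefore
$$2R\le\sum_{j=0}^r\frac{n_j}n\big[(2+\mu_{j+1})R_j-\mu_jq_j\big].\tag{7}$$

Write $\epsilon_R=\ln^2R/R$. We claim that for every $j$,
$$(2+\mu_{j+1})R_j-\mu_jq_j\le2R-1+(1+O(\epsilon_R))\frac{P_j}{\bar P}+O(\epsilon_R).\tag{8}$$
If phase $j$ is not heavy, the left-hand side is at most $3\ln R$ and (8) is clear.

Suppose that phase $j$ is heavy, and put $\beta=1+\mu_{j+1}/2$. By (4), $\beta=1+O(\ln R/R)$. Heaviness gives $2R_j\le\ln P_j+\ln\kappa_j+O(R^{-2})$. Using $\ln u\le u-1$ and $\ln\bar P=2R-\ln\phi\le2R$, we obtain
$$\beta\ln P_j\le2R-\ln\phi+x_{j+1}+\beta P_j/\bar P-1.$$
Thus (8) will follow from
$$\beta\ln\kappa_j-\mu_jq_j\le\ln\phi-x_{j+1}+O(\epsilon_R).\tag{9}$$
For $j=0$ this holds because $\kappa_0\le1$ and $x_1=\ln\phi$. For $j\ge1$, maximizing over $\kappa_j$ bounds the left-hand side of (9) by
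$$\beta\ln\frac{2\beta R}{e\,x_j(1-R^{-2})}+\mu_j\ln R=\ln\frac{2R}{e\,x_j}+O(\epsilon_R),$$
where we used (4). By (3), $\ln\frac{2R}{ex_j}=\ln\phi-x_{j+1}$, which proves (9).

Substituting (8) into (7) gives $P/\bar P\ge1-O(\epsilon_R)$. The bound on $g_r^{\rm lab}$ follows by letting $B\to\infty$ and $\varepsilon\to0$. ∎

## 3 Matching Schemes

In this section $R,k,r$ are fixed and $n\to\infty$, and we ignore the rounding of lengths. Phase $j$ has length $n_j=\alpha_jn$, where
$$\alpha_j=x_j\alpha_{j-1},\qquad\sum_{j=0}^r\alpha_j=1.$$
By (3), $\ln(2R/x_j)=\ln\phi+1-x_{j+1}$. Since $\alpha_{r+1}=0$ and $\alpha_1=\alpha_0\ln\phi$,
$$\sum_{j=1}^r\alpha_j\ln\frac{2R}{x_j}=(1-\alpha_0)\ln\phi+\sum_{j=1}^r(\alpha_j-\alpha_{j+1})=\ln\phi.\tag{10}$$
Our aim is therefore a gain of about $2R/x_j$ in each phase $j\ge1$.

### 3.1 Labelled users

One user acts as the *leader* and the other $K=k-1$ as *helpers*. The helpers build a strong copy of the leader's codeword from weak pieces. The next lemma, proved in Section A.3, shows that a gain of about $\theta^2$ requires instructions of about $\theta^2/2$ nats per channel use in total. This matches the consumption in Lemma 2.

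**Lemma 3.** *Let $\eta>0$, $0<\theta<\sqrt K$ and $F>-\frac K2\ln(1-\theta^2/K)$. For all large $m$ there is a set $\mathcal C\subset\mathbb R^m$ of at most $e^{mF/K}$ vectors, each of squared norm at most $m/K$, with the following property. Every $\mathbf u$ with*
$$\|\mathbf u\|\le\sqrt m\Big(\theta-\frac1{2\sqrt\eta}\Big)$$
*is within distance $\sqrt{m\eta}$ of a sum of $K$ elements of $\mathcal C$.*

The instructions for a phase travel in the low-order digits of the preceding phase. They cost no rate, because the helpers send their own data in the same digits and the basestation can later cancel the instructions.

**Proof of Theorem 2.** Let $\eta=R^{-1/4}$, let $S\ge\bar P$ be a power level to be chosen, and let $\Delta=\eta\sqrt S$. Put $\gamma_0=1$, and for $j\ge1$ put
$$\theta_j^2=(1-\eta)\frac{2R}{x_j},\qquad\gamma_j=(1-\eta)\theta_j^2,\qquad F_j=\Big(1-\frac\eta2\Big)\frac R{x_j}.$$
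By (4), $R/\ln(2R)\le\theta_j^2\le2eR$, and in particular $\theta_j^2/K=O(1/R)$. So for large $R$,
$$F_j>-\frac K2\ln\Big(1-\frac{\theta_j^2}K\Big),\qquad\sqrt{\gamma_j}+\eta\le\theta_j-\frac1{2\sqrt\eta}.\tag{11}$$

Divide each phase into $K$ equal slots, one per helper. Phase $j$ uses four signals.

- **Leader's data $\mathbf u_j$.** In each slot this is a codeword from a random codebook. The entries are distributed as $U$, the rounding of $\Gamma\sim\mathcal N(0,\gamma_jS)$ to $\Delta\mathbb Z$. With probability tending to one, $\|\mathbf u_j\|\le\sqrt{n_jS}(\sqrt{\gamma_j}+\eta)$. Otherwise the leader replaces $\mathbf u_j$ by $\mathbf 0$, and we count an error.
- **Pieces $\mathbf c_{j,1},\dots,\mathbf c_{j,K}$.** For $j\ge1$, the leader applies Lemma 3 to $\mathbf u_j/\sqrt S$, as (11) permits. By a fixed rule it chooses $\mathbf c_{j,i}\in\sqrt S\,\mathcal C$ with $\|\mathbf u_j-\sum_i\mathbf c_{j,i}\|^2\le n_j\eta S$. For $j=0$ all pieces are zero.
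- **Instructions $\mathbf d_j\in[-\Delta/2,\Delta/2]^{n_j}$.** In slot $i$ this is a codeword for the channel $d\mapsto(d+Z)\bmod\Delta$, and it encodes the index of $\mathbf c_{j+1,i}$. We set $\mathbf d_r=\mathbf 0$.
- **Helpers' data $\mathbf v_j$.** In slot $i$ this is a codeword of helper $i$, from a random codebook with entries $V$ uniform on $[-\Delta/2,\Delta/2]$.

The leader transmits $\mathbf u_j-\sum_i\mathbf c_{j,i}+\mathbf d_j$. Helper $i$ transmits $\mathbf c_{j,i}$ over the whole phase and adds its data in its own slot. If all helpers know their pieces, the output is
$$\mathbf y_j=\mathbf u_j+\mathbf d_j+\mathbf v_j+\mathbf z_j.\tag{12}$$
By the triangle inequality, the total power in every phase is at most $(1+O(\eta))S$, even if some helpers use wrong pieces.

*Decoding at the helpers.* After phase $j<r$, helper $i$ takes its own slot of (12), subtracts its data and reduces modulo $\Delta$. This removes $\mathbf u_j$ and leaves $(\mathbf d_j+\mathbf z_j)\bmod\Delta$. The capacity of this channel is at least
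$$\ln\Delta-\tfrac12\ln(2\pi e)\ge R-O(\ln R).$$
The helper needs $n_{j+1}F_{j+1}/K$ nats in $n_j/K$ channel uses, which is a rate of $x_{j+1}F_{j+1}=R-R^{3/4}/2$. This is below capacity. By induction on $j$, (12) holds in all phases with probability tending to one.

*Decoding at the basestation.* The basestation works backwards from $j=r$. Knowing $\mathbf d_j$, it subtracts it from (12). Each slot is then a memoryless two-user channel, on which random coding achieves any sum rate below
$$\begin{aligned}I(U,V;U+V+Z)&\ge h(U+V)-h(Z)\\&=H(U)+\ln\Delta-h(Z)\\&\ge h(\Gamma)-h(Z)=\tfrac12\ln(\gamma_jS).\end{aligned}$$
So the basestation decodes $\mathbf u_j$ and $\mathbf v_j$. From $\mathbf u_j$ it computes the pieces $\mathbf c_{j,i}$, hence $\mathbf d_{j-1}$, and continues.

By (10), every sum rate below
$$\sum_j\frac{\alpha_j}2\ln(\gamma_jS)\ge\frac12\ln\big((1-\eta)^2\phi S\big)\tag{13}$$
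is achievable. For $S=\bar P/(1-\eta)^3$ this exceeds $R$. Finally, we equalize the users' rates by running $k$ copies of the scheme side by side within the same phases, with each user leading one copy. ∎

### 3.2 Unsourced users

Anonymous users can acquire names in one round. Let $\mathbb F$ be a finite field whose size grows slowly with $n$. Each user draws a uniform $\xi_i\in\mathbb F$. In a preamble of length $|\mathbb F|$, it sends a pulse of amplitude $|\mathbb F|$ in position $\xi_i$. With probability tending to one, the $\xi_i$ are distinct and are detected by thresholding. After the broadcast, each user takes as its name the rank of $\xi_i$ in a fixed order. The preamble costs $o(n)$ time and energy, which proves $g_{r+1}\ge g_r^{\rm lab}$.

To avoid losing this round, phase $0$ must create useful dependence *before* the users have names. The next lemma does this.

**Lemma 4.** *Let $2\le s\le k/2$, and let each user hold $\binom k{s-1}$ data symbols in $\mathbb F$. There is a map from a user's data and its $\xi_i$ to a vector over $\mathbb F$ of length*
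$$k\binom k{s-1}-\binom ks\le2s\binom ks,$$
*the same map for all users, with the following property. Suppose that the $\xi_i$ are distinct, and that they and the sum of the $k$ vectors are made public. Then there are symbols $\omega_G\in\mathbb F$, one for each set $G$ of $s$ users, such that:*

1. *every member of $G$ can compute $\omega_G$;*
2. *the $\omega_G$ and the public information determine all the data.*

**Proof.** Let $\mathcal T$ be the space of $s$-linear forms on $\mathbb F^k$ that are alternating in their last $s-1$ arguments. Let $\mathcal A\subset\mathcal T$ be the subspace of fully alternating forms. Their dimensions are $k\binom k{s-1}$ and $\binom ks$, whose ratio is $ks/(k-s+1)\le2s$.

User $i$ regards its data as an alternating $(s-1)$-form $w_i$. It forms the linear functional $a_i(\mathbf x)=\sum_{t=1}^k\xi_i^{t-1}\mathbf x_t$, and outputs the class of $a_i\otimes w_i$ in $\mathcal T/\mathcal A$. A fixed representative of the sum of these classes has the form
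$$\Omega=\sum_ia_i\otimes w_i+\omega,\qquad\omega\in\mathcal A.$$
By the Vandermonde determinant the $a_i$ are linearly independent. Let $e_1,\dots,e_k$ be the dual basis, which is public. Then
$$\Omega(e_i,\cdot)=w_i+\omega(e_i,\cdot).\tag{14}$$
For $G=\{i_1<\dots<i_s\}$, put $\omega_G=\omega(e_{i_1},\dots,e_{i_s})$. A user $i\in G$ finds $\omega_G$, up to a known sign, by evaluating (14) at $(e_{i'})_{i'\in G\setminus\{i\}}$. The $\omega_G$ together determine $\omega$, and then (14) determines every $w_i$. ∎

**Proof of Theorem 3.** We keep the phase lengths and phases $2,\dots,r$ of Section 3.1, and replace phases $0$ and $1$. Let $L$ be the largest integer with $2^{L+2}\le R/(2x_1)$. Then $2^L=\Theta(\gamma_1)$ and $2^L\le k/2$.

*Phase 0.* Take a prime $p$ between $\frac12\sqrt{S/k}$ and $\sqrt{S/k}$, and let $\mathbb F$ have characteristic $p$. After the preamble, all users apply the same linear code over $\mathbb F_p$ and send its symbols as integers in $[0,p)$. The total power is at most $S$.

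Rounding the output and reducing it modulo $p$ gives the sum of the codewords plus i.i.d. noise of entropy less than $2$ nats. Linear codes achieve the capacity of additive noise channels over $\mathbb F_p$. Hence the sum of the users' vectors can be decoded at rate
$$R'=\ln p-2=\tfrac12\ln S-O(\ln k)\ge R/2.$$

For each $\ell=1,\dots,L$, we repeat Lemma 4 with $s=2^\ell$ until the symbols $\omega_G$ amount to just under $n_1\ln2$ nats. The vectors to be summed then have total length at most
$$\sum_{\ell=1}^L2^{\ell+1}n_1\ln2\le2^{L+2}n_1\le Rn_0/2$$
nats, so they fit into phase $0$. We fill the rest of the phase with vectors $w\,(1,\xi_i,\dots,\xi_i^{k-1})$, where $w$ is a data symbol of user $i$. The sum of $k$ such vectors determines all $k$ symbols.

The lengths in Lemma 4 show that the amount of data equals the length of the sum plus the total length of the $\omega_G$. We may therefore credit rate $R'$ to phase $0$, and credit the $\omega_G$ to the phase that delivers them.

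*Phase 1.* The users now have names. Put $S'=2^{-L-3}S$. They run phase $1$ of Section 3.1 with $S'$ in place of $S$, with $1$ in place of $\gamma_1$, and with no pieces. This carries data at rate $\frac12\ln S'$. The channel for the instructions still has capacity at least $R-O(\ln R)$. With probability tending to one, this signal plus the noise has empirical power at most $2S'$ on any fixed fraction of the phase.

On top of it the users superpose $L$ layers. Layer $\ell$ has received power $6\cdot4^{\ell-1}S'$, and its time is divided equally among the sets $G$ of size $2^\ell$. Each set encodes its symbols $\omega_G$ with an independent random spherical code, and each member sends $2^{-\ell}$ times the codeword. The codebooks are independent and centered, so the expected power transmitted in phase $1$ is at most
$$2S'+\sum_{\ell=1}^L2^{-\ell}\cdot6\cdot4^{\ell-1}S'\le S.$$

The layers are decoded and subtracted from the top down. Everything below layer $\ell$ has power at most $(2+o(1))4^{\ell-1}S'$, a third of the power of that layer. Over $m$ channel uses, the true codeword therefore has normalized correlation at least $\sqrt3/2-o(1)$ with the remaining output. An independent spherical codeword reaches this correlation with probability $2^{-m+o(m)}$. So each layer supports any rate below $\ln2$, as required.

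The basestation and the helpers can all remove the layers in this way, and then proceed as in Section 3.1. The rate of phase $1$ is
$$\tfrac12\ln S'+L\ln2=\tfrac12\ln(2^{L-3}S)=\tfrac12\ln(\gamma_1S)-O(1).$$
All users send equal amounts of data. Every signal has energy $O_{S,k}(n)$, so the error events change the power by $o(1)$.

*The loss.* By (4), $x_1\ge\frac12\ln R$, so $\alpha_0\ln k\le2c\,\alpha_1$. Compared with (13), the sum rate has therefore dropped by $O(\alpha_0\ln k+\alpha_1)=O_c(\alpha_1)$. We restore it by multiplying $S$ by $e^{O_c(\alpha_1)}$.

For $r=1$ this is a constant factor. For $r\ge2$, (3) and (4) give $x_1=x_re^{x_2}\le e^{2x_2}$. Hence
$$\alpha_1=\alpha_2/x_2\le2/\ln x_1=O(1/\ln\ln R).\qquad∎$$

## 4 Conclusion and additional discussion

At high load and with many users, the value of $r$ broadcasts is governed by the tower (1). The converse and the constructions rest on the same accounting. A channel use yields about $R$ nats of dependence, a gain of $\kappa$ consumes about $\kappa/2$, and dependence can be spent only after the next broadcast. Three questions remain.

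**The constant for one round.** For labelled users the one-round gain is asymptotic to $2R/(e\ln R)$. For unsourced users we have determined only its order. We also do not know whether anonymity costs a full round when $k$ is superpolynomial in $R$.

**Moderate loads.** The parameters considered in [1] correspond to short payloads and loads of order one or less. Lemma 2 is valid there, but our asymptotic results give no numerical improvement at those parameters. The optimal one-round gain at a fixed load is open.

**The downlink.** Like [1], we do not charge for the broadcasts. This makes the lower bound stronger. Our constructions, however, use broadcasts whose length grows with the frame, while the schedule in [1] takes fewer than two bits per user. It would be interesting to limit the number and the length of the broadcasts together.

## Appendix A: Omitted proofs

### A.1 Proof of Lemma 1

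Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $f_Y$ and $F_Y$ be those of $Y$. Put $T=\Phi^{-1}\circ F_Y$. Then $T(Y)\sim\mathcal N(0,1)$ and $T'=f_Y/\varphi(T)>0$.

We first recall the standard fact that $T'\le1$ (cf. [17]). The function $\psi=\varphi\circ\Phi^{-1}$ is concave, since $\psi''=-1/\psi$. Therefore
$$f_Y(y)=\mathbb E\,\psi(\Phi(y-X))\le\psi(F_Y(y))=\varphi(T(y)).$$
Thus $\Lambda=-\ln T'(Y)$ is nonnegative, and
$$\mathbb E\Lambda=h(Y)-h(T(Y))=I(X;Y).$$

Gaussian integration by parts in $Z$ gives $\mathbb E[ZT(Y)]=\mathbb Ee^{-\Lambda}$. Integration by parts in the Gaussian variable $T(Y)$, applied to the increasing function $T^{-1}$, gives $\mathbb E[YT(Y)]=\mathbb Ee^{\Lambda}$. Since $\sinh$ is convex on $[0,\infty)$,
$$\sum_i\mathbb E[X_iT(Y)]=2\,\mathbb E\sinh\Lambda\ge2\sinh I(X;Y).$$

A law with mean $m$ has divergence at least $m^2/2$ from $\mathcal N(0,1)$. Hence $\mathbb E\big[\mathbb E[T(Y)\mid X_i]^2\big]\le2I(X_i;Y)$. By Cauchy–Schwarz,
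$$\mathbb E[X_iT(Y)]\le\sqrt{2\,\mathbb E[X_i^2]\,I(X_i;Y)}.\qquad∎$$

### A.2 Proof of Lemma 2

We may assume $P_j>0$. Fix $N\ge1$, and let $\tilde Y$ be the output of phase $j$ plus independent $\mathcal N(0,(N-1)I)$ noise. Put
$$\tau=\frac1{n_j}I(W;\tilde Y\mid H_j),\qquad J=\frac1{n_j}\sum_iI(W_i;\tilde Y\mid H_j).$$
By the chain rule,
$$0\le D(H_j,\tilde Y)=D_j+n_j(\tau-J).\tag{15}$$

Condition on $U_t=(H_j,\tilde Y_1,\dots,\tilde Y_{t-1})$, with time counted within the phase. There is no feedback inside the phase, so $X_{i,t}$ is then a function of $W_i$. Moreover, $\tilde Y_t$ is $\sum_iX_{i,t}$ plus independent $\mathcal N(0,N)$ noise.

Apply Lemma 1 to the conditional law of the $X_{i,t}/\sqrt N$, and use data processing to replace $X_{i,t}$ by $W_i$ in the information terms. Average over $U_t$ and $t$, with Jensen's inequality on the left and Cauchy–Schwarz on the right. This gives
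$$2\sinh\tau\le\sqrt{2P_jJ/N}.$$
The conditional entropy power inequality gives $Ne^{2\tau}\ge e^{2R_j}+N-1$. Combining the two,
$$J\ge\frac{N(e^{2\tau}-1)(1-e^{-2\tau})}{2P_j}\ge\frac{\kappa_j}2(1-e^{-2\tau}).$$

For $N=1$ we have $\tau=R_j$ and $D(H_j,\tilde Y)=D_{j+1}$, so (15) gives (5). The inputs have finite power, so $\tau$ is continuous in $N$ and tends to $0$ as $N\to\infty$. Every value in $(0,R_j]$ is thus attained, and (15) gives (6). ∎

### A.3 Proof of Lemma 3

For fixed $0<\rho<1$, the unit sphere in $\mathbb R^m$ is covered by $(1-\rho^2)^{-m/2}e^{o(m)}$ caps $\{\mathbf x:\langle\mathbf x,\mathbf c\rangle\ge\rho\}$ with unit centers $\mathbf c$ [18]. Take $\rho=\theta/\sqrt K$. Let $\mathcal C$ consist of $\mathbf 0$ and the centers scaled by $\sqrt{m/K}$. Its size is at most $e^{mF/K}$ for large $m$.

We subtract elements of $\mathcal C$ from $\mathbf u$ one at a time. Suppose that the residual has norm $a\sqrt m$ with $a>\sqrt\eta$. The center of a cap containing its direction leaves a residual of norm $a'\sqrt m$, where $a'^2\le a^2-2a\theta/K+1/K$. Hence
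$$a'\le\frac{a'^2+a^2}{2a}\le a-\frac1K\Big(\theta-\frac1{2\sqrt\eta}\Big).$$
So $a\le\sqrt\eta$ after at most $K$ steps. Any remaining steps use $\mathbf 0$. ∎

### A.4 Proof of Corollary 1

(i) By (4), $x_1\sim\ln R$. For $j<r$, (3) gives $\ln x_j=x_{j+1}+\ln x_r$, and $1/e\le x_r\le x_{j+1}$. So $x_j\to\infty$ implies $x_{j+1}\sim\ln x_j$. By induction $x_r\sim\ln_rR$, and the claim follows from $\phi=2R/(ex_r)$.

(ii) We first count rounds for $\phi_r$, allowing $0<\lambda\le2$. By (1), $\phi_r(R)\ge2Re^{-\lambda}$ if and only if $r$ iterations of $x\mapsto e^{\lambda-1+x}$ take $0$ to at least $\ln(2R)-\lambda$. In the variable $w=x-1+\lambda$, the iteration is
$$w\mapsto w+\delta(w),\qquad\delta(w)=e^w-1-w+\lambda.$$
It starts at $\lambda-1$ and must reach $\ln(2R)-1$.

For $w\ge3$ the map lies between $e^w-1$ and $e^w+1$, so this part of the orbit takes $\ln^*R+O(1)$ steps. If $\lambda$ is bounded away from zero, reaching $3$ takes $O(1)$ steps, and we are done.

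Otherwise, fix a small absolute constant $w_0>0$. Only $O(1)$ steps below $3$ start outside $[-w_0,w_0]$. Inside this interval $\delta'(w)^2=O(\delta(w))$, and for $0\le u\le1$,
$$\delta(w+u\delta(w))=\delta(w)\big[1+u\delta'(w)+O(\delta(w))\big].$$
It follows that one step increases
$$\Psi(w)=\int_0^w\frac{dv}{\delta(v)}+\frac12\ln\delta(w)$$
by $\big(1-\frac12\delta'(w)\big)+\frac12\delta'(w)+O(\delta(w))=1+O(\delta(w))$. The step lengths $\delta(w)$ sum to $O(1)$, and $\ln\delta(\pm w_0)=O(1)$. Crossing the interval therefore takes
$$\int_{-w_0}^{w_0}\frac{dw}{\delta(w)}+O(1)=\pi\sqrt{2/\lambda}+O(1)$$
steps. To evaluate the integral, substitute $v^2/2=e^w-1-w$. Then $dw=(1-v/3+O(v^2))\,dv$, and the odd term contributes $O(1)$.

Finally, Theorems 1 and 2 give $|\ln(g_r^{\rm lab}/\phi_r)|\le\lambda^2/2$ for all $r$ once $R$ is large. Replacing $\lambda$ by $\lambda\pm\lambda^2/2$ changes the count by $O(1)$. By the last part of Theorem 3, unsourced users need at most one more round. ∎

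### A.5 Proof of Proposition 1

Replace the message-dependent part of each user's input, over the whole frame, by a Gaussian vector with the same mean and covariance, independently across users. By linearity, this preserves the power and the covariance of the output $Y$. So it does not decrease $I(W;Y)=h(Y)-h(Z)$, which is at least $nR$. We may thus assume that $W_i\sim\mathcal N(0,I_n)$, and that user $i$ sends $A_iW_i$ plus a function of $H_j$ in phase $j$.

Fix $j$, and let $A=[A_1\cdots A_k]$ and $\Sigma=\mathrm{Cov}(W\mid H_j)$. Then $0\prec\Sigma\preceq I$, and $I-\Sigma$ has rank at most $n-n_j$. Rotate each $W_i$ so that the diagonal blocks of $\Sigma$ are diagonal. Let $E$ be the diagonal part of $\Sigma$, and let $C=E^{-1/2}\Sigma E^{-1/2}$.

Let $\sigma_t$ and $\mathbf v_t$, for $t\le n_j$, be the singular values and right singular vectors of $AE^{1/2}$. Put $b_t=\mathbf v_t^\top C\mathbf v_t$. The energy of the phase is at least the sum of the conditional variances of the inputs, which is $\sum_t\sigma_t^2$. Hadamard's inequality gives
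$$2n_jR_j=\ln\det(I+A\Sigma A^\top)\le\sum_t\ln(1+\sigma_t^2b_t)\le\sum_t\big[\ln(1+\sigma_t^2)+\ln(1+b_t)\big].\tag{16}$$

Since $\mathrm{tr}(I-E)\le n-n_j$, at most $2(n-n_j)$ diagonal entries of $E$ are below $1/2$. The principal submatrix of $C$ on those coordinates has trace at most $2(n-n_j)$. The principal submatrix on the other coordinates has norm at most $2$.

Write $C=Q^\top Q$, and split the columns of $Q$ accordingly as $[Q_1\ Q_2]$. Then $C$ has the same eigenvalues as $Q_1Q_1^\top+Q_2Q_2^\top$. Its $n_j$ largest eigenvalues therefore sum to at most $2(n-n_j)+2n_j$, and so $\sum_tb_t\le2n$.

Summing (16) over the $r+1$ phases and applying Jensen's inequality gives $2R\le\ln(1+P)+\ln(2r+3)$. ∎
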